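\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\eps}{\epsilon}
\newcommand{\e}{{\rm e}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rem}[prop]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\one}{{\mathbf 1}}

\begin{document}

\title[On the maximal singularity probability]{On the maximal singularity probability of random matrices with independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fix $0<\rho<\frac12$. We prove that, for all large $n$, no $n$ by $n$ matrix with independent complex entries whose atoms have mass at most $1-\rho$ is more likely to be singular than the $0/1$ matrix with independent Bernoulli entries of parameter $\rho$. The inequality has no error term, and equality holds only for rescalings of the rows and columns of the Bernoulli matrix. No moment assumption is made, and the entries may have different laws. The result is uniform in the range $(\ln n-K)/n\le\rho\le\frac12-\frac1K$ for $n\ge n_0(K)$, which includes the critical window for invertibility.
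\end{abstract}

\maketitle

\section{Introduction}

Let $M_n=(a_{ij})$ be an $n\times n$ matrix of independent complex random variables, whose laws may depend on $i$, $j$ and $n$. Given $\rho\in]0,\frac12[$, our only assumption on these laws is
\begin{itemize}
\item[(A)] {\em $\P(a_{ij}=z)\le 1-\rho$ for all $i,j$ and all $z\in\C$.}
\end{itemize}
One example is the Bernoulli matrix $B_n(\rho)=(\eps_{ij})$, whose independent entries equal $1$ with probability $\rho$ and $0$ otherwise. We show that in large dimension it is exactly the worst one.

\begin{prop}\label{prop}
For every $K\ge3$ there exists $n_0$ such that, if $n\ge n_0$,
\begin{equation}\label{range}
\frac{\ln n-K}{n}\le\rho\le\frac12-\frac1K,
\end{equation}
and $M_n$ has independent entries satisfying \emph{(A)}, then
\begin{equation}\label{main}
\P(M_n\text{ is singular})\le\P(B_n(\rho)\text{ is singular}).
\end{equation}
Equality holds if and only if $M_n$ has the law of $(u_iv_j\eps_{ij})$ for some non-zero complex numbers $u_1,\dots,u_n,v_1,\dots,v_n$.
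\end{prop}

Koml\'os \cite{Ko} proved that $B_n(\frac12)$ is singular with probability $o(1)$. Kahn, Koml\'os and Szemer\'edi \cite{KKS} obtained an exponential bound, and Tikhomirov \cite{T} found the rate $(1-\rho+o(1))^n$ for $B_n(\rho)$ with fixed $\rho\le\frac12$. For fixed $\rho<\frac12$, Jain, Sah and Sawhney \cite{JSS} showed that
\begin{equation}\label{jss}
\P(B_n(\rho)\text{ is singular})=2n(1-\rho)^n+(1+o(1))n(n-1)\big(\rho^2+(1-\rho)^2\big)^n.
\end{equation}
Their work and that of Hu, Song and Wu \cite{HSW} give the asymptotics for iid entries with any fixed non-degenerate finitely supported real law. Sparse Bernoulli matrices are treated in \cite{BR,LT,Hu}.

Less is known for general independent entries. Bruneau and Germinet \cite{BG} proved the bound $O(1/\sqrt n)$ for real entries such that $\P(a_{ij}<x_{ij}^-)>\rho$ and $\P(a_{ij}>x_{ij}^+)>\rho$ for some $x_{ij}^-<x_{ij}^+$, with $\rho$ fixed. This hypothesis implies (A). Under (A) with $\rho$ fixed, a bound $\e^{-c(\rho)n}$ is due to Bourgain, Vu and Wood \cite[Theorem~1.4]{BVW}, who also obtained $(\sqrt{1-\rho}+o(1))^n$ for entries in a fixed finite set. Hunter, Kwan and Sauermann \cite{HKS} gave another proof of the exponential bound, and Polavarapu \cite{P} extended it to every corank. For the smallest singular value under a second moment assumption, see \cite{LTV}.

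Proposition~\ref{prop} replaces these bounds on the singularity probability by the exact maximum. In particular, for fixed $\rho$ the right-hand side of (\ref{jss}) is an upper bound for all matrices satisfying (A). The right-hand side of (\ref{main}) is also the exact supremum under the hypothesis of \cite{BG}, as one sees by taking $B_n(\rho')$ with $\rho'\downarrow\rho$.

Let us comment on (\ref{range}). If $n\rho-\ln n\to-\infty$, then $B_n(\rho)$ has a zero row with probability tending to one, so the maximum tends to one. We do not claim the exact inequality there. At the other end some restriction is necessary. By \cite{HSW}, the uniform $\pm1$ matrix is asymptotically twice as likely to be singular as $B_n(\frac12)$. By continuity, for each large $n$ the matrix $(1-2\eps_{ij})$ violates (\ref{main}) when $\rho$ is close enough to $\frac12$.

Like \cite{BG}, we start from a Bernoulli decomposition in the spirit of \cite{AGKW}. It leaves a Bernoulli matrix with arbitrary shifts and amplitudes. Changing one amplitude does not affect the zero rows and columns, so to prove (\ref{main}) we must control long linear dependencies with an error below the {\em second} term of (\ref{jss}). The net arguments of \cite{T,LT,JSS} depend on the size of the entries, on which we have no information. We use instead a randomized procedure which guesses rational relations between the coordinates of a kernel vector (Lemma~\ref{lem:guess}). It borrows several known ideas: spanning a subspace by random samples \cite{KKS}, Odlyzko's bound \cite{O}, the growth of sumsets as used by Hal\'asz \cite{Hal}, the $\ell^2$ decrement of \cite{T}, and the restriction to rows with a typical number of ones, with the resulting entropy gain \cite{LT,JSS}.

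\section{Proof}

We begin with a variant of the decomposition of \cite{AGKW,BG}. It is proved in the appendix.

\begin{lem}\label{lem:dec}
Let $a$ be a complex random variable whose atoms have mass at most $1-\rho$, where $0<\rho<\frac12$. There is a random pair $(f,\delta)\in\C\times(\C\setminus\{0\})$ such that $a$ has the law of $f+\delta\eps$, where $\eps$ is a Bernoulli variable of parameter $\rho$ independent of $(f,\delta)$.
\end{lem}

\begin{rem}
In \cite{BG} the Bernoulli parameter depends on the entry. Here it is exactly $\rho$, which allows us to build $M_n$ and $B_n(\rho)$ from the same variables $\eps_{ij}$.
\end{rem}

We apply Lemma~\ref{lem:dec} independently to all entries and condition on the pairs $(f_{ij},\delta_{ij})$. Thus $F=(f_{ij})$ and $D=(\delta_{ij})$ are now deterministic, all $\delta_{ij}$ are non-zero, and we compare
$$
A=(f_{ij}+\delta_{ij}\eps_{ij})\qquad\text{and}\qquad B=(\eps_{ij}).
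$$
A {\em line} is a row or a column, and we identify the lines of these matrices by their positions. A {\em circuit} of $A$ is a minimal linearly dependent set of columns, or of rows. We shall show that a singular $A$ has a small circuit, up to a very small error, and then compare the small circuits of $A$ and $B$.

Throughout, (\ref{range}) holds and $n$ is large in terms of $K$. We write
$$
d=\rho n,\qquad\alpha=1-\rho,\qquad\beta=\rho^2+\alpha^2,\qquad p_k=\tfrac12\big(1-(1-2\rho)^k\big).
$$
Note that $d\to\infty$, $n\e^{-d}\le\e^K$ and $\beta=1-p_2$. Positive constants $c,C$ may depend on $K$, and all estimates are uniform in $\rho$, $F$ and $D$. The Bernoulli law on a cube $\{0,1\}^I$ always has parameter $\rho$, and $|x|$ is the number of ones in $x$.

Our first ingredient is a bound for circuits of a given size. It uses the following form of the Littlewood--Offord inequality.

\begin{lem}\label{lem:lo}
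If $v_1,\dots,v_k$ are non-zero elements of a $\Q$-vector space $E$, $b\in E$, and $(\eps_1,\dots,\eps_k)$ has the Bernoulli law, then
$$
\P(\eps_1v_1+\dots+\eps_kv_k=b)\le\min\big(1-p_k,(2k\rho)^{-1/2}\big).
$$
\end{lem}

\begin{proof}
After applying a $\Q$-linear form which vanishes at no $v_j$, we may take $E=\Q$. Write each $\eps_j$ as a product of independent Bernoulli variables of parameters $2\rho$ and $\frac12$, and condition on the first factors. If $N$ of them equal $1$, Erd\H os's inequality \cite{E} bounds the probability by $2^{-N}\binom N{\lfloor N/2\rfloor}$. This is at most $\frac12$ if $N\ge1$, and always at most $(N+1)^{-1/2}$. We conclude using $\P(N=0)=(1-2\rho)^k$ and $\E(N+1)^{-1}\le(2k\rho)^{-1}$.
\end{proof}

\begin{lem}\label{lem:circuit}
The probability that $A$ has a circuit of size $k$ is at most
$$2(\e^3nd/k)^k(1-p_k)^n.$$
\end{lem}

\begin{proof}
Fix a set $S$ of $k$ columns, and let $V_i\subset\C^S$ be the common kernel of the first $i$ rows restricted to $S$. Call step $i$ a success if $V_i\ne V_{i-1}$, or if every vector of $V_{i-1}$ has a zero coordinate. By Lemma~\ref{lem:lo}, each step is a success with conditional probability at least $p_k$. If $S$ is a circuit, the number $N$ of successes is $k-1$. Since $p_k\le\min(k\rho,\frac12)$,
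$$
\P(N=k-1)\le d^k\,\E d^{-N}\le d^k(1-p_k+p_k/d)^n\le(\e^2d)^k(1-p_k)^n.
$$
The same holds for rows, and there are at most $2(\e n/k)^k$ sets to consider.
\end{proof}

The second ingredient, which is the main one, rules out large circuits. Let $h(\rho)=-\rho\ln\rho-\alpha\ln\alpha$. By strict concavity of the logarithm, $h(\rho)>-\ln\beta$ on $]0,\frac12[$. We may therefore fix $\kappa=\kappa(K)\in]0,20]$ such that
\begin{equation}\label{gap}
h(\rho)\ge-\ln\beta+2\kappa\rho\qquad\text{for }\ \e^{-26}\le\rho\le\tfrac12-\tfrac1K.
\end{equation}
Set $\tau=\beta^n\e^{-\kappa d}$ if $\rho\ge\e^{-26}$, and $\tau=\beta^n\e^{-20d}$ otherwise. Since $\beta\ge\alpha^2\ge\e^{-3\rho}$,
\begin{equation}\label{tau}
\tau\ge\e^{-23d}\ge\e^{-12n}.
\end{equation}

\begin{lem}\label{lem:key}
There is $C_1=C_1(K)$ such that
$$
\P(A\text{ is singular and has no circuit of size}\le C_1/\rho)\le(n+2)\tau.
$$
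\end{lem}

The proof needs some preparation. Split $\{1,\dots,n\}$ into $q\ge5$ {\em blocks} whose sizes differ by at most one. If $I$ is a union of blocks, call $x\in\{0,1\}^I$ {\em typical} if it has at least $(1-1/q)\rho|J|$ ones in every block $J\subset I$. Let $\mu_I$ be the restriction of the Bernoulli law to the typical vectors. We do not normalize it, so it has mass at most one and is a product over the blocks. Call $I$ {\em large} if it omits at most three blocks. The next lemma, a weighted form of Odlyzko's bound, fixes $q$.

\begin{lem}\label{lem:flat}
There is $q=q(K)$ such that $\mu_I(H)\le\tau$ for every large $I$ and every affine subspace $H\subset\Q^I$ of dimension at most $n/q$.
\end{lem}

\begin{proof}
Let $1\le\lambda\le\min(\alpha/\rho,\e^{26})$. Some set of $\dim H$ coordinates determines the points of $H$. As $\lambda\rho/\alpha\le1$, we get
\begin{align*}
\mu_I(H)&\le\lambda^{-(1-1/q)\rho|I|}\alpha^{|I|}\sum_{x\in H\cap\{0,1\}^I}(\lambda\rho/\alpha)^{|x|}\\
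&\le\lambda^{-(1-1/q)\rho|I|}\alpha^{|I|}(1+\lambda\rho/\alpha)^{n/q}\le\lambda^{-d}\alpha^n\e^{Cd/q},
\end{align*}
where $C$ is absolute and we used $|I|\ge(1-4/q)n$. Choose $q$ with $C/q\le\min(\kappa,1)$. If $\rho<\e^{-26}$, take $\lambda=\e^{25}$ and use (\ref{tau}). Otherwise take $\lambda=\alpha/\rho$, so that $\lambda^{-d}\alpha^n=\e^{-nh(\rho)}$, and use (\ref{gap}).
\end{proof}

Let $E$ be a $\Q$-vector space and $v\in E^n$. We regard $\Q^I$ as a subspace of $\Q^n$, write $x\cdot v=\sum x_jv_j$, and set
$$
R(v)=\{x\in\Q^n:x\cdot v=0\},\qquad Q_I(v)=\max_{b\in E}\mu_I\{x:x\cdot v=b\}.
$$
We write $Q(v)$ when $I=\{1,\dots,n\}$. The following lemma says that, if $Q(v)\ge t$, then elements of $R(v)$ can be guessed, without knowing $v$, with a success rate much better than $t$ per independent relation.

\begin{lem}\label{lem:guess}
For every $\Lambda>0$ there is $t_1=t_1(K,\Lambda)\in]0,1[$ with the following property. If $n$ is large in terms of $K$ and $\Lambda$, and $\tau\le t\le t_1$, there is a random subspace $W$ of $\Q^n$, taking finitely many values, such that
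\begin{equation}\label{gain}
\E\big(t^{-\dim W}\one_{W\subset R(v)}\big)\ge\e^{\Lambda n}
\end{equation}
for every $\Q$-vector space $E$ and every $v\in E^n$ with $Q(v)\ge t$.
\end{lem}

It relies on two elementary lemmas.

\begin{lem}\label{lem:sample}
Let $\nu$ be a finitely supported measure of mass at most one on $\Q^n$, and $W_0$ a subspace. Choose $k$ uniformly in $\{0,\dots,n\}$, and let $W$ be spanned by $W_0$ and $k$ independent samples from $\nu$, the missing mass being placed at $0$. Then, for every subspace $R\supset W_0$ and every $s>0$,
$$
\E\big(s^{-(\dim W-\dim W_0)}\one_{W\subset R,\ \nu(R\setminus W)<s}\big)\ge\frac1{n+1}.
$$
\end{lem}

\begin{proof}
Let $r_k$ be the probability that $k$ samples all lie in $R$ and are linearly independent modulo $W_0$. Let $r_k'$ be the probability that, in addition, the resulting space satisfies $\nu(R\setminus W)<s$. Then $r_{k+1}\ge s(r_k-r_k')$, that is, $s^{-k}r_k'\ge s^{-k}r_k-s^{-k-1}r_{k+1}$. Since $r_0=1$ and $r_{n+1}=0$, summation gives $\sum_{k=0}^ns^{-k}r_k'\ge1$.
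\end{proof}

\begin{lem}\label{lem:codim}
Let $I$ be a finite set split into $q$ parts, possibly empty, and let $Y$ be a random vector of $\{0,1\}^I$. Suppose that the restriction of $Y$ to any union of two parts has density at most $L$ with respect to the Bernoulli law. If $Y$ takes its values in a translate of a subspace $W\subset\Q^I$, then $W$ has codimension at most $2q^4L^2/\rho$.
\end{lem}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $\R^I$ onto $W^\perp$. The codimension is $r=\sum_i\Pi_{ii}=\sum_{i,j}\Pi_{ij}^2$. Put $s=2\rho\alpha\ge\rho$, and for two parts $J,J'$, possibly equal, let
$$
T_{JJ'}(z)=\sum_{i\in J,\,j\in J'}\Pi_{ij}(z_iz_j-s\one_{i=j}).
$$
If $z$ is the difference of two independent Bernoulli vectors, the variables $z_iz_j$ ($i<j$) and $z_i^2-s$ are orthogonal and have second moments at most $s$. Hence $\E T_{JJ'}(z)^2\le2sr$. If $Z$ is the difference of two independent copies of $Y$, the assumption then gives $\E T_{JJ'}(Z)^2\le2L^2sr$. But $\Pi Z=0$, so $\sum_{J,J'}T_{JJ'}(Z)=-sr$. Therefore $sr\le q^2L\sqrt{2sr}$, which proves the bound.
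\end{proof}

\noindent{\bf Proof of Lemma~\ref{lem:guess}.}
Call the left-hand side of (\ref{gain}) the {\em gain}. We choose a large constant $L\ge2$, then a small constant $\sigma\le1/32$, and put $t_1=\sigma^3$. We describe two procedures, neither depending on $v$, such that each $v$ with $Q(v)\ge t$ has gain at least $2\e^{\Lambda n}$ under one of them. Tossing a fair coin between the two proves the lemma.

\smallskip
{\em Case 1: $Q_I(v)\ge Lt$ for some large $I$.}
The first procedure chooses a large $I$ and then $x_0\in\{0,1\}^I$ uniformly. It applies Lemma~\ref{lem:sample} with $W_0=0$ and with $\nu$ the image of $\mu_I$ under $x\mapsto x-x_0$. With probability at least $2^{-q-n}$, the choice of $(I,x_0)$ gives $\nu(R(v))\ge Lt$. Take $s=Lt/2$. If $W\subset R(v)$ and $\nu(R(v)\setminus W)<s$, then $\mu_I(x_0+W)>Lt/2\ge\tau$, so $\dim W>n/q$ by Lemma~\ref{lem:flat}. The gain is thus at least
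$$
2^{-q-n}(n+1)^{-1}(L/2)^{n/q}.
$$
We fix $L=L(q,\Lambda)$ so that this is at least $2\e^{\Lambda n}$.

\smallskip
{\em Case 2: $Q(v)\ge t$, and $Q_I(v)<Lt$ for every large $I$.}
We first extract some structure from $v$. For a finitely supported function $\varphi$ on an abelian group, let
$$\Delta_\varphi(y)=\|\varphi-\varphi(\cdot-y)\|_2.$$
This is an even subadditive function of $y$.

Let $J$ be the last block and $I$ its complement. For $J_0\subset J$, put $I'=I\cup J_0$, let $\mu'$ be the product of $\mu_I$ and the Bernoulli law on $\{0,1\}^{J_0}$, and let
$$\varphi(y)=\mu'\{x:x\cdot v=y\},\qquad y\in E.$$
Then $\|\varphi\|_\infty\le Lt$ and $\|\varphi\|_2^2\le Lt$. Adding an index $j$ to $J_0$ replaces $\varphi$ by $\alpha\varphi+\rho\varphi(\cdot-v_j)$, which lowers $\|\varphi\|_2^2$ by $\rho\alpha\Delta_\varphi(v_j)^2$. Starting from $J_0=\emptyset$, add indices with $\Delta_\varphi(v_j)^2>\sigma^5t$, one at a time, as long as possible. This stops after at most $2L/(\rho\sigma^5)=o(n)$ steps. For the final $J_0$, the set $J_1=J\setminus J_0$ has at least $n/(2q)$ elements, and
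\begin{equation}\label{period}
\Delta_\varphi(v_j)^2\le\sigma^5t\qquad(j\in J_1).
\end{equation}

Let $X$ have the Bernoulli law on $\{0,1\}^{J_1}$. Since $Q(v)\ge t$, there is $b$ with $\E\varphi(b-X\cdot v)\ge t$. In particular, there is $x_0\in\{0,1\}^{I'}$ with
\begin{equation}\label{x0}
\varphi(x_0\cdot v)\ge t.
\end{equation}
Moreover, the set $\Omega=\{x\in\{0,1\}^{J_1}:\varphi(b-x\cdot v)\ge t/2\}$ has probability at least $1/(2L)$. By Chebyshev's inequality, $\P(|X|<\rho|J_1|/2)\le1/(4L)$. Writing $e_j$ for the coordinate vectors, we obtain
$$
\sum_{j\in J_1}\P(X_j=0,\ X+e_j\in\Omega)=\frac\alpha\rho\,\E\big(|X|\one_{X\in\Omega}\big)\ge\frac{|J_1|}{16L}.
$$
Fixing a suitable value of $X$, we find $b_*\in E$ and $J_2\subset J_1$ such that
\begin{equation}\label{heavy}
|J_2|\ge\frac n{32qL},\qquad\varphi(b_*-v_j)\ge t/2\quad(j\in J_2).
\end{equation}

The second procedure begins by choosing uniformly disjoint sets $J_0,J_2\subset J$, with $J_2\ne\emptyset$, and a point $x_0\in\{0,1\}^{I'}$. With probability at least $6^{-n}$ these are the ones just found, which we assume in estimating the gain. The measure $\mu'$ is then known to the procedure. It builds $W_1\subset W_2\subset W$ in three steps. By successive conditioning, the lower bounds for the contributions of these steps to the gain multiply.

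\smallskip
{\em Step 1.} Obtain $W_1\subset\Q^{I'}$ from Lemma~\ref{lem:sample}, starting from $0$, with $\nu$ the image of $\mu'$ under $x\mapsto x-x_0$. Take $s=t/2$. By (\ref{x0}), the outcomes with
$$W_1\subset R(v),\qquad\mu'(x_0+W_1)>t/2$$
contribute a factor at least $2^{-n}/(n+1)$.

For such an outcome, let $Y$ have the law $\mu'$ conditioned on $x_0+W_1$. Split $I'$ into the $q-1$ blocks of $I$ and the set $J_0$, and let $S$ be a union of two of these parts. Once the coordinates in $S\cup J_0$ are fixed, the solutions of $x\cdot v=x_0\cdot v$ have $\mu_{I\setminus S}$-measure at most $Q_{I\setminus S}(v)<Lt$. Thus the restriction of $Y$ to $S$ has density at most $2L$. By Lemma~\ref{lem:codim}, the codimension of $W_1$ in $\Q^{I'}$ is at most
$$r=8q^4L^2/\rho.$$
It is important that $r$ does not depend on $\sigma$.

\smallskip
{\em Step 2.} Obtain $W_2\subset\Q^{I'}$ from Lemma~\ref{lem:sample}, starting from $W_1$, with $\nu$ the image of $(\mu')^{\otimes4}$ under $(x_1,x_2,x_3,x_4)\mapsto x_1-x_2+x_3-x_4$. Take $s=t^5$. The dimension increases by at most $r$, so the outcomes with $W_2\subset R(v)$ and $\nu(R(v)\setminus W_2)<t^5$ contribute a factor at least $t^{4r}/(n+1)$.

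Fix such an outcome. Let $\psi$ be the mass function of the image of $\mu'$ in $G=\Q^{I'}/W_2$, and let
$$H=\{z\in G:\psi(z)\ge t/4\}.$$
These are known to the procedure, and $|H|\le4/t$. The map $x\mapsto x\cdot v$ induces $\pi:G\to E$, which carries $\psi$ to $\varphi$, and
\begin{equation}\label{four}
\sum_{y_1-y_2+y_3-y_4\in\ker\pi\setminus\{0\}}\psi(y_1)\psi(y_2)\psi(y_3)\psi(y_4)<t^5.
\end{equation}

We draw two consequences. First, for each $j\in J_2$ there is $z_j\in H$ with $\pi(z_j)=b_*-v_j$. Otherwise, by (\ref{heavy}), the quadruples in $\pi^{-1}(b_*-v_j)$ would contribute at least $(t/2)^3(t/4)\ge t^5$ to (\ref{four}).

Second, let $\Phi(y)=\sum_{y'}\varphi(y')\varphi(y'+y)$, and define $\Psi$ from $\psi$ in the same way. If $z=y_1-y_2$ with $y_1,y_2\in H$, keeping only this pair $(y_1,y_2)$ in (\ref{four}) gives $\Phi(\pi z)-\Psi(z)\le16t^3$. Since $\Psi(0)\le\Phi(0)$,
$$
\Delta_\psi(z)^2=2\big(\Psi(0)-\Psi(z)\big)\le\Delta_\varphi(\pi z)^2+32t^3.
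$$
Let $j_0=\min J_2$. Using (\ref{period}) and $32t^2\le\sigma^5$, we see that every $z_j$ belongs to $Z(z_{j_0})$, where
$$
Z(y)=\{z\in H:\Delta_\psi(z-y)^2\le5\sigma^5t\},\qquad y\in H.
$$

We claim that
\begin{equation}\label{small}
|Z(y)|\le16\sigma/t.
\end{equation}
If $\Psi(0)\le\sigma t$, then $|H|\le16\Psi(0)/t^2$ proves the claim. Otherwise let $\ell=\lfloor1/(3\sigma^2)\rfloor\ge1/(4\sigma^2)$. Any sum $z$ of $\ell$ elements of $Z(y)-y$ satisfies $\Delta_\psi(z)^2\le5\ell^2\sigma^5t\le\sigma t$, and hence $\Psi(z)\ge\sigma t/2$. As $\sum_z\Psi(z)\le1$, there are at most $2/(\sigma t)$ such sums. On the other hand $G$ can be ordered as a group, so there are at least $\ell(|Z(y)|-1)+1$ of them. Thus $|Z(y)|\le1+8\sigma/t$, and (\ref{small}) follows since $t\le\sigma$.

\smallskip
{\em Step 3.} Choose $\hat z_{j_0}$ uniformly in $H$, and then the other $\hat z_j$, $j\in J_2$, independently and uniformly in $Z(\hat z_{j_0})$. Take representatives $x_j\in\Q^{I'}$ of the $\hat z_j$, and let $W$ be spanned by $W_2$ and the vectors
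$$x_j+e_j-x_{j_0}-e_{j_0},\qquad j\in J_2\setminus\{j_0\}.$$
(On outcomes where $H$ is empty, let $W=W_2$.) The dimension increases by exactly $|J_2|-1$, because $J_2$ is disjoint from $I'$. If $\hat z_j=z_j$ for all $j$, then $W\subset R(v)$. By (\ref{small}), this step contributes a factor at least $(t/4)(16\sigma)^{1-|J_2|}$.

Altogether, by (\ref{tau}) and (\ref{heavy}), the gain is at least
$$
\frac{12^{-n}\,t^{4r+1}}{4(n+1)^2}\,(16\sigma)^{1-|J_2|}\ge\e^{-Cn}(16\sigma)^{-n/(64qL)},
$$
where $C$ depends only on $q$ and $L$. This exceeds $2\e^{\Lambda n}$ if $\sigma$ is small enough.
\qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:key}.}
Call a row of $A$ typical if the same row of $B$ is typical. By the Chernoff bound, a row is atypical with probability at most $q\e^{-d/(4q^3)}\le\e^{-d/(5q^3)}$. With $C_0=65q^3$, we get
\begin{equation}\label{atyp}
\P(\text{at least }C_0/\rho\text{ rows are atypical})\le2^n\e^{-13n}\le\tau.
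\end{equation}
Let $t_1$ be given by Lemma~\ref{lem:guess} for $\Lambda=23C_0+15$, and put $C_1=\max(C_0,t_1^{-2})$.

For a subspace $V\subset\C^n$, let $v^i(V)\in(V^*)^n$ be the vector whose $j$th coordinate is the linear form $u\mapsto\delta_{ij}u_j$ on $V$. Set $Q^*(V)=\max_iQ(v^i(V))$. For deterministic $V$,
\begin{equation}\label{row}
\P(\text{row }i\text{ of }A\text{ is typical and vanishes on }V)\le Q^*(V).
\end{equation}

Suppose that $A$ is singular, has no circuit of size at most $C_1/\rho$, and has fewer than $C_0/\rho$ atypical rows. Every non-zero vector in its left or right kernel has more than $C_1/\rho$ non-zero coordinates. From the right kernel and Lemma~\ref{lem:lo} we get $Q^*(\ker A)\le t_1$. From the left kernel we see that some typical row is a combination of the other rows, which therefore determine $\ker A$. Conditioning on those rows and using (\ref{row}), we find that the case $Q^*(\ker A)<\tau$ has probability at most $n\tau$.

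The remaining case is covered by the $O(n^2)$ events $\mathcal E_{i,t}$, with $1\le i\le n$ and $t\in\{\tau,2\tau,4\tau,\dots\}$, $t\le t_1$, on which fewer than $C_0/\rho$ rows are atypical and
$$t\le Q(v^i(\ker A)),\qquad Q^*(\ker A)\le2t.$$
Fix $i$, $t$ and a subspace $W\subset\Q^n$ of dimension $k$. The inclusion $W\subset R(v^i(\ker A))$ means that $\ker A$ is contained in
$$
U=\Big\{u\in\C^n:\sum_jx_j\delta_{ij}u_j=0\text{ for all }x\in W\Big\},
$$
a deterministic space of dimension $n-k$. In that case there is a set $T$ of $n-k$ rows whose common kernel in $U$ is $\ker A$. On $\mathcal E_{i,t}$, the set $T'$ of typical rows outside $T$ has at least $k-C_0/\rho$ elements. There are at most $3^n$ pairs $(T,T')$. For each, we condition on the rows in $T$ and apply (\ref{row}) to those in $T'$. With (\ref{tau}), this gives
$$
\P\big(\mathcal E_{i,t},\ W\subset R(v^i(\ker A))\big)\le6^nt^{k-C_0/\rho}\le6^n\e^{23C_0n}t^k.
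$$
Divide by $t^k$ and average over the random subspace of Lemma~\ref{lem:guess}, taken independent of $A$. We obtain $\e^{\Lambda n}\P(\mathcal E_{i,t})\le6^n\e^{23C_0n}$, so $\P(\mathcal E_{i,t})\le\e^{-13n}$. The sum over $i$ and $t$ is at most $\tau$. Adding (\ref{atyp}) completes the proof.
\qed

\medskip
The first two ingredients combine as follows.

\begin{lem}\label{lem:short}
1. There is $C_2=C_2(K)\ge3$ such that, if $d\ge C_2\ln n$, then $A$ has a circuit of size two with probability $o(\alpha^n)$, and
$$\P(A\text{ is singular and has no circuit of size}\le2)\le n^{-5}\beta^n.$$
2. If $d\le C'\ln n$ for a fixed constant $C'$, then for large $n$
$$\P(A\text{ is singular and has no circuit of size}\le d^2)\le\e^{-10d}.$$
\end{lem}

\begin{proof}
1. For $3\le k\le C_1/\rho$,
$$
p_k-p_2=\tfrac12(1-2\rho)^2\big(1-(1-2\rho)^{k-2}\big)\ge2K^{-2}(1-\e^{-2k\rho/3})\ge ck\rho.
$$
Hence $1-p_k\le\beta\e^{-ck\rho}$. By Lemmas~\ref{lem:circuit} and~\ref{lem:key}, the displayed probability is at most
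$$
\beta^n\Big((n+2)\e^{-\kappa d}+2\sum_{k\ge3}(\e^3n^2\e^{-cd})^k\Big).
$$
A circuit of size two has probability $O(n^4\beta^n)$, and $\beta^n\le\alpha^n\e^{-2d/K}$ because $\alpha-\beta=\rho(1-2\rho)$. Both assertions follow for $C_2$ large.

2. Here $\rho<\e^{-26}$, so $(n+2)\tau=O(\e^{-19d})$. If $d^2<k\le n/d^2$, then $np_k\ge kd(1-k\rho)\ge kd-k$, and the bound of Lemma~\ref{lem:circuit} is at most $2(\e^{4+K}/d)^k$. If $n/d^2<k\le C_1/\rho$, then $p_k\ge ck\rho$, and it is at most $2(\e^3d^3\e^{-cd})^k$. Both are at most $2\e^{-k}$, and their sum over $k>d^2$ is $O(\e^{-d^2})$.
\end{proof}

The last ingredient is a finer count of small circuits when $d=O(\ln n)$. Call a line {\em marked} if it is non-zero in $F$, and let $m$ be the number of marked lines. Let $\theta$ be the proportion of the $n^4$ quadruples $(i,i',j,j')$ for which $\delta_{ij}\delta_{i'j'}\ne\delta_{ij'}\delta_{i'j}$. Thus $m=0$ means that $F=0$, and $\theta=0$ means that $D$ has rank one.

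For a set $S$ of columns, let $B_S$ be the corresponding submatrix of $B$. Let $\Gamma_S$ be the bipartite graph whose vertices are $S$ and the non-zero rows of $B_S$, and whose edges are the ones of $B_S$. Call $S$ a {\em cluster} if $2\le|S|\le d^2$, the graph $\Gamma_S$ is connected, and no row of $B_S$ contains exactly one $1$. Clusters of rows are defined by transposition. A cycle with successive vertices $i_1,j_1,\dots,i_l,j_l$ is {\em balanced} if $\prod_s\delta_{i_sj_s}=\prod_s\delta_{i_{s+1}j_s}$, where $i_{l+1}=i_1$.

\begin{lem}\label{lem:sparse}
Suppose that $d\le C'\ln n$ for a fixed $C'$, on which constants may depend. Call a circuit short if its size is at most $d^2$.

1. A short circuit $S$ of $A$ with no marked line is a single zero line of $B$ or a cluster. If $B$ is invertible, then $|S|\ge3$ and $\Gamma_S$ has an unbalanced cycle.

2. With probability at least $c$, the matrix $B$ has no zero line and no cluster. Conditionally on a given line of $B$ being zero, with probability at least $c$ there is no other zero line and no cluster.

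3. The probability that some cluster of size at least three has an unbalanced cycle is at most $C\theta d^{12}\e^{-3d}$.

4. With probability at least $1-Cmn^{-1/5}\e^{-d}$, there is no short circuit of $A$ which contains a marked line and at least half of whose lines are non-zero in $B$.
\end{lem}

\begin{proof}
We discuss sets of columns, the argument for rows being the same.

1. On $S$, the matrices $A$ and $B$ have the same support, which settles the case $|S|=1$. A linear relation on $S$ has no zero coefficient, so no row of $B_S$ has exactly one $1$. Minimality forces $\Gamma_S$ to be connected. A cluster of size two consists of equal columns of $B$. Finally, choose non-zero $u_i,v_j$ with $\delta_{ij}=u_iv_j$ on a spanning tree of $\Gamma_S$. If all cycles are balanced, this identity holds on every edge, and the columns of $B_S$ are dependent.

2 and 3. Starting from one column of a cluster of size $k$, or from one of its cycles, we can reach the other columns one at a time. Each new column is joined either to a row already used, or through a new row to a column already used. At each step, the number of choices weighted by the probability of the new edges is at most
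$$kn\rho+kn^2\rho^2\le2d^4.$$
At most $k$ rows are used in all. The other rows must not have exactly one $1$ in $S$. Even if we disregard one of them, this has probability at most
$$(1-k\rho\alpha^{k-1})^{n-k-1}\le2\e^{-kd}.$$
The probability that a cluster exists is therefore at most
$$
4n\sum_{k\ge2}(2d^4)^{k-1}\e^{-kd}=O(nd^4\e^{-2d})=o(1).
$$
This remains true when one line is conditioned to vanish, since such a line is not a vertex of the graph of a cluster. By Harris's inequality \cite{Har}, increasing events are positively correlated under a product measure. Hence all the unconditioned lines are non-zero with probability at least $(1-\alpha^{n-1})^{2n}$, which is bounded below because $n\alpha^{n-1}\le2\e^K$. This proves 2.

For 3, use the identity
$$
\prod_{s=1}^l\frac{\delta_{i_sj_s}}{\delta_{i_{s+1}j_s}}=\prod_{s=2}^l\frac{\delta_{i_1j_{s-1}}\delta_{i_sj_s}}{\delta_{i_sj_{s-1}}\delta_{i_1j_s}}.
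$$
It shows that there are at most $l\theta n^{2l}$ possible unbalanced cycles of length $2l$. Starting the above count from such a cycle gives the bound
$$
4\sum_{k\ge3}\sum_{l=2}^kl\theta d^{2l}(2d^4)^{k-l}\e^{-kd}\le4\theta\sum_{k\ge3}k^2(2d^4\e^{-d})^k\le C\theta d^{12}\e^{-3d}.
$$

4. Fix a set $S$ of $k\le d^2$ columns, and let $N$ be the number of ones in $B_S$. We show that
\begin{equation}\label{marked}
\P(S\text{ is a circuit of }A,\ N\ge k/2)\le3n^{-k/5}\e^{-kd}.
\end{equation}
First, $\P(N>d^4)\le\e^{-d^4}\E\e^N\le\e^{2d^3-d^4}\le n^{-k/5}\e^{-kd}$.

Next we build a deterministic set $T$ of rows. Start with $T=\emptyset$. As long as the rank of $(f_{ij})_{i\notin T,j\in S}$ can be lowered by adding at most $d^4$ rows to $T$, add them. At the end $|T|\le kd^4$. Suppose that $N\le d^4$ and that $S$ is a circuit, with relation $u\in(\C\setminus\{0\})^S$. Then $\sum_{j\in S}f_{ij}u_j=0$ for every zero row $i$ of $B_S$. By the construction of $T$, the same equation holds for all $i\notin T$. Consequently no row of $B_S$ outside $T$ has exactly one $1$.

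Put $z=n^{2/5}$ and $x=\rho z/\alpha\le2dn^{-3/5}$. By Markov's inequality applied to $z^N$, the probability of this last event together with $N\ge k/2$ is at most
$$
z^{-k/2}\alpha^{kn}(1+x)^{k|T|}\big((1+x)^k-kx\big)^{n-|T|}\le n^{-k/5}\e^{-kd}\exp(k^2d^4x+nk^2x^2).
$$
The last factor is $1+o(1)$, which proves (\ref{marked}). At most $mn^{k-1}$ sets of $k$ parallel lines contain a marked line. Summing (\ref{marked}) over these sets and over $k$, with $n\e^{-d}\le\e^K$, proves 4.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop}.}
If $m=\theta=0$, then $A$ is obtained from $B$ by rescaling rows and columns, and the two are singular together. We claim that in all other cases
\begin{equation}\label{strict}
\P(A\text{ is singular})<\P(B\text{ is singular}).
\end{equation}

{\em Case 1: $d\ge C_2\ln n$ and $m\ge1$.}
Let $\mathcal U$ be the event that some unmarked line vanishes. It is the same event for $A$ and for $B$. A marked line vanishes in $A$ with probability at most $\rho\alpha^{n-1}$. By Lemma~\ref{lem:short},
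$$
\P(A\text{ is singular})\le\P(\mathcal U)+m\rho\alpha^{n-1}+o(\alpha^n).
$$
A given line is the only zero line of $B$ with probability at least $\alpha^n(1-2n\alpha^{n-1})$. Therefore
$$
\P(B\text{ is singular})\ge\P(\mathcal U)+(1-o(1))m\alpha^n.
$$
Since $\rho/\alpha\le1-2/K$, we get (\ref{strict}).

\smallskip
{\em Case 2: $d\ge C_2\ln n$, $m=0$ and $\theta>0$.}
We may assume that $\delta_{11}\delta_{22}\ne\delta_{12}\delta_{21}$. Let $\mathcal V$ be the event that $A$ has a circuit of size at most two. As $A$ and $B$ have the same support, such a circuit is a zero line or a pair of equal lines in $B$. In particular $B$ is singular on $\mathcal V$.

With probability $\rho^4\beta^{n-2}$, the first two columns of $B$ are equal and begin with two ones. Then $B$ is singular, while these two columns are independent in $A$. Given this event, the other $n-2$ columns still have the Bernoulli law. So the conditional probability that $B$ has a zero line, or another pair of equal parallel lines, is $O(n^2\alpha^{n-2})=o(1)$. Since $\rho\ge1/n$,
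$$
\P(B\text{ is singular})\ge\P(\mathcal V)+\tfrac12\rho^4\beta^{n-2}>\P(\mathcal V)+n^{-5}\beta^n.
$$
By Lemma~\ref{lem:short}, the right-hand side is at least $\P(A\text{ is singular})$.

\smallskip
In the remaining two cases $d<C_2\ln n$, and $\alpha^n=(1+o(1))\e^{-d}$. Set
$$
P_+=\P(A\text{ singular},\ B\text{ invertible}),\qquad P_-=\P(B\text{ singular},\ A\text{ invertible}).
$$
We must show that $P_+<P_-$. Lemma~\ref{lem:short} and parts 1, 3 and 4 of Lemma~\ref{lem:sparse} give
\begin{equation}\label{plus}
P_+\le Cmn^{-1/5}\e^{-d}+C\theta d^{12}\e^{-3d}+\e^{-10d}.
\end{equation}

{\em Case 3: $d<C_2\ln n$ and $m\ge1$.}
Consider the event that $B$ has exactly one zero line, this line is marked, and there is no cluster. By part 2 of Lemma~\ref{lem:sparse}, it has probability at least $cm\alpha^n$. On this event every short circuit $S$ of $A$ contains a marked line, by part 1. The zero line of $B$ is non-zero in $A$, so it is not a circuit by itself. Hence at least half of the lines of $S$ are non-zero in $B$. By part 4 and Lemma~\ref{lem:short},
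$$
P_-\ge cm\alpha^n-Cmn^{-1/5}\e^{-d}-\e^{-10d},
$$
which exceeds the right-hand side of (\ref{plus}).

\smallskip
{\em Case 4: $d<C_2\ln n$, $m=0$ and $\theta>0$.}
There are $\theta n^4/4$ rectangles $\mathcal R=\{i,i'\}\times\{j,j'\}$ on which the minor of $D$ is non-zero. For each, let $A'$ and $B'$ be the submatrices obtained by deleting its four lines. Let $\mathcal T_{\mathcal R}$ be the event that columns $j$ and $j'$ of $B$ both equal $e_i+e_{i'}$, that $A'$ is invertible, and that $B'$ has no cluster. Apply Lemma~\ref{lem:short} and parts 1 and 2 of Lemma~\ref{lem:sparse} in dimension $n-2$, with $K+1$ in place of $K$. By independence, they give
$$\P(\mathcal T_{\mathcal R})\ge c\rho^4\alpha^{2n-4}.$$
On $\mathcal T_{\mathcal R}$ the matrix $B$ is singular. The matrix $A$ is invertible, since up to permutations it is block triangular with invertible diagonal blocks.

These events are disjoint. Indeed, suppose that two of them occur. If the rectangles share a line, then $A$ has three columns supported on two rows, or four columns supported on at most three rows, and is singular. If they share no line, the columns of the second form a cluster in the matrix $B'$ of the first. Both are impossible. Therefore
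$$P_-\ge c\theta d^4\e^{-2d}.$$
Since $\theta\ge n^{-4}\ge\e^{-4K-4d}$, this exceeds the right-hand side of (\ref{plus}). The proof of (\ref{strict}) is complete.

\smallskip
Taking the expectation over $(F,D)$ now gives (\ref{main}). Equality holds if and only if, almost surely, $F=0$ and $D$ has rank one. In that case $\delta_{ij}=\delta_{ij'}\delta_{i'j}/\delta_{i'j'}$ for $i'\ne i$ and $j'\ne j$. The entries of $D$ are independent, so each $\delta_{ij}$ is independent of itself, and is almost surely constant. Thus $\delta_{ij}=u_iv_j$ with deterministic non-zero $u_i,v_j$. Conversely, such a rescaling does not change the singularity probability.
\qed

\section{Appendix}

We prove Lemma~\ref{lem:dec}. It suffices to construct random variables $X,Y$ with $X\ne Y$ almost surely and
\begin{equation}\label{mix}
(1-\rho)\,\mathrm{Law}(X)+\rho\,\mathrm{Law}(Y)=\mathrm{Law}(a),
\end{equation}
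for we may then take $f=X$ and $\delta=Y-X$.

Suppose first that $a$ has an atom $z$ of mass $p>\frac12$. Since $\rho<p\le1-\rho$, there is $s\in[0,1]$ with $s(1-\rho)+(1-s)\rho=p$. Let $a'$ have the law of $a$ conditioned on $a\ne z$. Independently of $a'$, put $(X,Y)=(z,a')$ with probability $s$, and $(X,Y)=(a',z)$ otherwise. Then $X\ne Y$ and (\ref{mix}) holds.

Suppose now that all atoms have mass at most $\frac12$. Our two requirements are preserved by a Borel isomorphism between $\C$ and $\R$, so we may assume that $a$ is real. Let
$$G(t)=\inf\{u\in\R:\P(a\le u)\ge t\},\qquad t\in]0,1[,$$
be its quantile function. Take $w$ uniform in $]0,\frac12[$, and let $(X,Y)$ be the pair $(G(w),G(w+\frac12))$ placed in uniformly random order. Both $X$ and $Y$ have the law of $a$, which gives (\ref{mix}). Each level set of $G$ is an interval of length at most $\frac12$. Thus $X=Y$ only if $w$ is the left endpoint of a level set of length exactly $\frac12$. There are at most two such points, so $X\ne Y$ almost surely.
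\qed

\end{document}
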